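\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ngt}{\operatorname{neg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{\bf Identifying the Gene-Environment Interactions of a Leading Subtype under High-Dimensional Accelerated Failure Time Models with Gaussian Genes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust analyses of gene-environment (G-E) interactions treat patients from small, unrecorded subtypes as contamination of a leading subtype. Robust losses are in general biased under such contamination. We study an accelerated failure time (AFT) model with arbitrarily many subtypes, unspecified errors, and a censoring time that follows its own AFT model and may depend on the survival time. The $p$ genes are normal, have an unknown well-conditioned covariance, and are independent of subtype, environment and errors. If the size of the genetic effects has a bounded mean across subjects, a polynomial-time procedure estimates the $s$-sparse main effects and interactions of a majority subtype with error of order $\{\log(n/(s^2\log p))\}^{-1/2}$, provided that a fixed share of its events is observed. This rate is minimax once $n\ge(s^2\log p)^{1+c}$. Subtypes of any smaller fixed prevalence are recovered in a list of bounded length. For statistical query procedures, neither the exponent of $s$ nor the order of the moment can be lowered. With a moment of any order below one, a constant error remains at every accuracy that is polynomial in $s$, although exhaustive search is still consistent. The same construction shows that mixtures of $K$ linear regressions with intercepts have statistical query complexity $\exp(K^{\Omega(1)})$.
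\end{abstract}

\noindent{\bf Keywords}: Gene-environment interaction; Heterogeneity; Robustness; Dependent censoring; Computational limits.

\section{Introduction}

Patients who share a diagnosis often belong to different subtypes of a disease, and genetic (G) and environmental (E) factors need not act on prognosis in the same way in each. Subtype labels are frequently missing. One then hopes to learn at least the main G effects and G-E interactions of the most common subtype, without modelling the others.

Let $T$ and $C$ be the logarithms of the event and censoring times, $X$ the $q$ E variables, and $Z$ the $p$ G variables. Zhang, Chai and Ma (2020) regard the small subtypes as contamination. They fit an AFT model with a Kaplan--Meier weighted exponential squared loss and a sparse group penalty, and prove consistency under the condition that the score has mean zero at the true coefficients. A second subtype can already violate that condition. Take standard normal genes, no censoring, $N(0,\sigma^2)$ errors, and two subtypes with slopes $\zeta_1\ne\zeta_2$ and proportions $\pi_1,\pi_2$. With tuning parameter $\theta$, the population objective is
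\[
\sum_{j=1}^2\pi_j\{1+2(\sigma^2+\|\zeta-\zeta_j\|^2)/\theta\}^{-1/2},
\]
whose gradient at $\zeta_1$ is nonzero for every $\theta$. So the question that motivates their method remains. Can the effects in the leading subtype be estimated consistently, by a feasible method, when $p\gg n$ and the other subtypes are unknown?

Three lines of work come close. The first allows a fixed fraction of the outcomes to depend on the covariates in any way. Diakonikolas et al.\ (2026) show that consistency is then possible in principle, but that efficient statistical query procedures are left with a constant error. If the clean subjects are a minority, one can only ask for a short list of candidates (Karmalkar, Klivans and Kothari, 2019), and for such procedures the exponent in the cost grows as the clean fraction falls (Diakonikolas et al., 2021). The second line concerns finite mixtures of regressions, which in their standard form pass through the origin and share a normal error. The dependence of the cost on the number of components has been reduced to subexponential (Chen, Li and Song, 2020), quasi-polynomial (Diakonikolas and Kane, 2020), and very recently polynomial (arXiv:2612.50967). The third line treats the coefficients as random with an arbitrary law (Beran and Hall, 1992; Hoderlein, Klemel\"a and Mammen, 2010), but in a fixed dimension. None of these results covers arbitrarily many subtypes together with high dimensionality, unspecified errors and censoring.

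For normal genes that are independent of the subtype, we show that the answer turns on one moment. If the norm of a subject's genetic effects has a bounded mean, then the leading subtype can be estimated consistently in polynomial time once $n\gg s^2\log p$, where $s$ is its number of relevant genes (Theorem 1). The number of other subtypes plays no role. They need not be sparse, and their errors need no moments. The rate is slow, but in general no estimator does better (Theorem 2). If only a moment of order below one is bounded, the other subtypes can conceal the leading one from efficient statistical query procedures, just as unrestricted contamination can (Theorem 3). The construction behind this result also shows that intercepts make finite mixtures of regressions exponentially hard for such procedures (Theorem 4).

\section{Methods}

\subsection{Data and model settings}

Put $W=(1,X^\top)^\top$. Each subject has its own $p\times(q+1)$ coefficient matrices $B$ and $D$, and
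\begin{equation}\label{model}
T=\epsilon+Z^\top BW,\qquad C=\epsilon'+Z^\top DW .
\end{equation}
The $j$th row of $B$ holds the main effect of gene $j$ and its $q$ interactions. The term $\epsilon$ collects the intercept, the main E effects and the random error, none of which we estimate. We allow $\epsilon'=\infty$. We observe $n$ independent copies of $(y,\delta,X,Z)$, where $y=\min\{T,C\}$ and $\delta=I_{\{T\le C\}}$.

The vector $\omega=(X,B,D,\epsilon,\epsilon')$ is independent of $Z$, and its components may depend on each other in any way. A subtype is a value of $(B,D)$, and there may be a continuum of them. The subtype may depend on the environment, and each subtype may have its own error law. Censoring may depend on the genes, on the subtype and on $\epsilon$. A faulty record that is unrelated to the genes is a subject with $B=D=0$.

Throughout, $q$ is fixed and $p\ge3$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms. For a vector $x$, $\|x\|_{(s)}$ is the Euclidean norm of its $s$ entries of largest absolute value.

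\subsection{Robust estimation and identification}

The procedure is given a sparsity bound $s$, a prevalence bound $\pi\in(0,1)$, and the constant $M\ge1$ of Section 2.4. Set
\[
N=\frac{n}{s^2\log p},\quad L=N^{1/4},\quad m=\lfloor c_0\log N\rfloor,\quad t=\Big(\frac{\log N}{4M}\Big)^{1/2},\quad \eta=\frac{c_1}{t}.
\]
The constants $c_0,c_1$, and $c_2$ below, depend only on $(M,q,\pi)$. Let $K=1$ if $\pi>1/2$, and $K=\lfloor4/\pi\rfloor$ otherwise. Split the sample into two halves.

\medskip\noindent{\bf Stage I (first half): reduce the dimension.} With $M_0=M+2M^2(q+1)$, define
\begin{equation}\label{psi}
\psi_0(u)=\frac1{\log L}\int_1^L\min\{u_+,v\}\,\frac{dv}{v},\qquad
\psi(y)=\frac1{2M_0}\int_{-M_0}^{M_0}\psi_0(x-y)\,dx .
\end{equation}
Let $\widehat\Sigma$ be the sample mean of $ZZ^\top$, and $\widehat A$ the sample covariance between $\psi(y)$ and $ZZ^\top$. Let $J$ index the $\min\{p,sm\}$ largest diagonal entries of $\widehat A$. Let $V\subset\mathbb R^J\subset\mathbb R^p$ be spanned by the eigenvectors of $\widehat A_{JJ}$ with the $\min\{|J|,m\}$ largest eigenvalues.

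Also divide $[-1,1]^q$ into $\lceil2t\rceil^q$ equal cubes, and represent a cube with center $x$ by $w=(1,x^\top)^\top$. Among the cubes that contain at least a fraction $N^{-1/4}$ of the observed $X$'s, choose $q+1$ for which $\Xi=(w_0,\ldots,w_q)$ has the largest absolute determinant.

The reason for \eqref{psi} is as follows. Given $\omega$, the censored time $y$ is a concave function of $Z$. Hence $(x-y)_+$ is convex in $Z$, and its covariance with $ZZ^\top$ is positive semidefinite. No subtype can then cancel another, and no censoring weights are needed. However, $(x-y)_+$ may have no mean, and truncating it destroys convexity. In \eqref{psi} the truncation level is spread evenly over a logarithmic scale. As a result, the loss of positivity for any one subject is at most of order $(\|B\|_F+\|D\|_F)/\log L$, whatever its errors are. This is where the first moment enters.

\medskip\noindent{\bf Stage II (second half): examine extreme subjects.} For a unit vector $v$ and $l\in\{0,\ldots,q\}$, form two groups from the subjects whose $X$ lies in cube $l$: those with $v^\top Z>t$, and those with $v^\top Z<-t$. Give each of them the score
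\[
r=\begin{cases}y/(v^\top Z)&\text{if }v^\top Z>0\text{ or }\delta=1,\\-\infty&\text{otherwise.}\end{cases}
\]
If $\pi>1/2$, take the larger of the two group medians. Otherwise take, in each group, the quantiles of orders $j\pi/2$ for $1\le j\le2/\pi$. Multiply the finite values so obtained by $v^\top\widehat\Sigma v$, and call the resulting set $Q_l(v)$. It has at most $K$ elements.

\medskip\noindent{\bf Stage III: reconstruct.} For each $l$, the search in Section 2.3 turns the sets $Q_l(v)$ into at most $K$ vectors $x\in V$. For each such $x$, solve
\begin{equation}\label{lone}
\widehat b_l\in\arg\min\{\|b\|_1:\ \|\widehat\Sigma b-x\|_{(s)}\le c_2/t\},
\end{equation}
discarding $x$ if the program is infeasible. Return all matrices $\widehat B=(\widehat b_0,\ldots,\widehat b_q)\Xi^{-1}$ formed from these solutions. If a required object does not exist, return $\widehat B=0$.

\medskip
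Several ingredients are borrowed. Stage I combines principal Hessian directions (Li, 1992) with diagonal screening (Johnstone and Lu, 2009). Convexity was used to find a relevant subspace by Vempala (2010) and Ghosh et al.\ (2022). Reducing to a logarithmic dimension and then searching follows Diakonikolas et al.\ (2025). Stage II is a form of identification at infinity (Heckman and Honor\'e, 1989), and extreme covariates are also used by Diakonikolas et al.\ (2026). Program \eqref{lone} is a variant of the Dantzig selector (Cand\`es and Tao, 2007). The new ingredient is the transformation \eqref{psi} and the bound on its loss of positivity.

\subsection{Computation}

Let $\kappa=1/\{K(K+1)\}$, and let $\cN$ be a $\kappa$-net of the unit sphere of $V$. Stage II is run only for $v\in\cN$. For each $l$, start with the list $\{0\}$ and $R=M^2\sqrt{q+1}$. While $R\ge8\eta/\kappa$, repeat the following.
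\begin{enumerate}
\item[(i)] Around each point of the list, take a $(\kappa R/8)$-net of the ball of radius $R$ in $V$.
\item[(ii)] Keep the net points $x$ that satisfy $\dist(v^\top x,Q_l(v))\le\kappa R/4$ for all $v\in\cN$.
\item[(iii)] Let the new list be a maximal subset of these with pairwise distances above $R/2$. Replace $R$ by $3R/4$.
\end{enumerate}
The Appendix shows that the list never has more than $K$ points. Cubic grids provide all these nets with at most $(c/\kappa)^m$ points, for an absolute constant $c$. We choose $c_0$ so that this is at most $N$. There are $O(\log\log N)$ rounds. Program \eqref{lone} is convex, and solving it to accuracy $1/n$ does not affect the bounds. The total cost is therefore polynomial in $(n,p)$, with an exponent that does not depend on $\pi$, $M$, $q$ or the number of subtypes.

\subsection{Consistency properties}

The first two conditions concern the whole population. The last two describe a subtype $(B^*,D^*)$ that is to be recovered.

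\begin{description}
\item[C1.] $Z\sim N(0,\Sigma)$ is independent of $\omega$, and the unknown matrix $\Sigma$ has eigenvalues in $[1/M,M]$. Also $X\in[-1,1]^q$ and $E(WW^\top)\succeq I/M$.
\item[C2.] $E(\|B\|_F+\|D\|_F)\le M$.
\item[C3.] $B^*$ has at most $s$ nonzero rows, and $\|B^*\|_F,\|D^*\|_F\le M$. The event
$\cE=\{B=B^*,\ D=D^*,\ |\epsilon|\le M,\ \epsilon'\ge-M\}$
satisfies $\Pr(\cE\mid X)\ge\pi$ almost surely.
\item[C4.] $E(WW^\top I_{\cE\cap\{T<C\}})\succeq I/M$.
\end{description}

C3 asks only that a fixed share of the subtype's errors be of moderate size, so heavy tails are allowed. C4 asks that some of its events be observed in sufficiently varied environments. Follow-up need not cover the support of $T$. Apart from independence of $Z$, the only restriction on the remaining subjects is C2.

\begin{theorem}
Suppose that C1 and C2 hold. There are constants $c_0,c_1,c_2,c_3,N_0$, depending only on $(M,q,\pi)$, such that the following is true when $N\ge N_0$. The procedure runs in polynomial time and returns at most $K^{q+1}$ matrices. With probability at least $1-c_3/N$, for every subtype satisfying C3 and C4, one of the returned matrices satisfies
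\[
\|\widehat B-B^*\|_F\le\frac{c_3}{\sqrt{\log\{n/(s^2\log p)\}}}.
\]
If $\pi>1/2$, a single matrix is returned.
\end{theorem}

Identification follows by thresholding. Suppose that the nonzero entries of $B^*$ are at least $\lambda$ in absolute value, and select the entries of $\widehat B$ that exceed $\lambda/2$ in absolute value. Then at most $4c_3^2/(\lambda^2\log N)$ effects are misclassified. This is $o(s)$ when $\lambda\asymp s^{-1/2}$ and $N\to\infty$. If $B^*$ obeys the ``main effects, interactions'' hierarchy, adding the main effect of every selected interaction enforces the hierarchy and at most doubles the number of errors.

The next result shows that the slow rate is unavoidable, and that C2 is needed only for computation.

\begin{theorem}
Let $\pi\in(1/2,1)$ and $q\ge1$.

(a) Let $M$ exceed a constant depending on $\pi$, and let $n\ge3$. There is $c=c(\pi)>0$ such that every estimator has $\|\widehat B-B^*\|_F\ge c/\sqrt{\log n}$ with probability at least $1/2-1/n$ under some law satisfying C1--C4. This law can be taken to have $s=1$, no censoring, and a known error density common to all subtypes.

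(b) Suppose only that C1 and C3 hold, and that $N'=n/(s\log p)$ exceeds a constant depending on $(M,q,\pi)$. An estimator based on exhaustive search has error $O(1/\sqrt{\log N'})$ with probability $1-O(1/N')$.
\end{theorem}

Thus, for a majority subtype, Theorem 1 attains the minimax rate whenever $n\ge(s^2\log p)^{1+c}$ for a fixed $c>0$. All proofs are in the Appendix.

\section{Computational limits}

A statistical query procedure (Kearns, 1998) learns about the data through averages. It submits functions of one observation with values in $[-1,1]$, possibly adaptively. For each it receives some number within a tolerance $\tau$ of the expectation. With $n$ subjects, $p^{O(1)}$ fixed queries can be answered with $\tau^{-2}$ of order $n/\log p$. Marginal screening, gradient methods and our own procedure are all built from such averages. Lower bounds in this model are unconditional, but they do not cover every polynomial-time algorithm.

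\begin{theorem}
Let $\pi\in(1/2,1)$ and $q\ge1$, and let $M$ exceed a constant depending on $\pi$. Consider laws with $\Sigma=I$ and no censoring that satisfy C1, C3 and C4, in either of two classes:
\begin{enumerate}
\item[(a)] C2 holds, and there are two subtypes, each with normal errors. Here set $k=1$.
\item[(b)] $E\|B\|_F^\nu\le M$ for a given $\nu\in(0,1)$. Here let $k$ be any positive even integer.
\end{enumerate}
There is $\Delta>0$, depending only on $(\pi,k,\nu)$, with the following property. Let $d$ be a positive integer with $2d\le s\le p^{1/4}$, and let $\tau^2\ge2(d/s)^{k+1}$. For every procedure making at most $\tau^2p^{d/4}$ queries of tolerance $\tau$, there are a law in the class and valid answers for which $\|\widehat B-B^*\|_F\ge\Delta/4$ with probability at least $1-3p^{-d/4}$.
\end{theorem}

Since $d$ may be any large constant, part (a) says that consistency with $p^{O(1)}$ queries requires $\tau^{-2}$ of order at least $s^2$. This matches the sample size in Theorem 1. It is a variant of the known barrier for sparse mixtures (Fan et al., 2018; Brennan and Bresler, 2020). Part (b) is the main lower bound. Since $k$ is arbitrary, no power of $s$ suffices below the first moment, however small the contaminating fraction $1-\pi$ is. By Theorem 2(b), the obstacle is computational.

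The construction for part (b) can be made finite and nearly noiseless.

\begin{theorem}
For every sufficiently large even $k$, there is a law of $(a,c)\in\mathbb R^2$ with at most $k^{10}$ atoms and $\Pr(c=1)\ge1/2$ such that the following holds for all $p\ge k^2$. Let $(T,Z)$ be observed, where
\[
T=a+c\,u^\top Z+2^{-k}e,
\]
$u$ is a unit vector, and $Z\sim N(0,I_p)$, $e\sim N(0,1)$ and $(a,c)$ are independent. No procedure with $2^k$ queries of tolerance $2^{-k/3}$ can, for every $u$ and all valid answers, return with probability at least $1/2$ a list of $2^k$ vectors of which one is at distance less than $1/2$ from $u$.
\end{theorem}

In this mixture, some component with slope $u$ has weight at least $k^{-10}/2$. Other components have very small weights and very large slopes. In the standard model without intercepts, the cost of locating the heavy slopes in arXiv:2612.50967 is polynomial and does not depend on those quantities. Theorem 4 shows that no statistical query procedure extends this guarantee to components with their own intercepts.

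\section{Discussion}

With normal genes, contamination by subtypes can be removed in polynomial time if the genetic effects have a bounded mean. This holds with any number of subtypes, with unspecified errors and with dependent censoring. If only a lower moment is bounded, efficient statistical query procedures cannot remove it.

The results have limitations. The constants are large and the worst-case rate is logarithmic. The procedure therefore shows what is possible, and we have not evaluated it numerically. Normality of the genes is used throughout. Their independence from the subtype is doubtful for expression data when the subtypes are themselves defined by expression. It would be valuable to relax these two assumptions, to find realistic conditions that give faster rates, and to derive Theorems 3 and 4 for general algorithms from a standard hardness assumption.

\section*{References}
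\begingroup\small\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Bang, T. (1951). A solution of the ``plank problem''. {\it Proc. Amer. Math. Soc.} 2, 990--993.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. {\it Ann. Statist.} 20, 1970--1984.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. {\it COLT}.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. {\it Ann. Statist.} 38, 100--145.

Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.} 35, 2313--2351.

Chen, S., Li, J. and Song, Z. (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. {\it STOC}.

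Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. {\it COLT}.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. {\it ICML}.

Diakonikolas, I. and Kane, D. M. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. {\it FOCS}.

Diakonikolas, I., Kane, D. M., Pensia, A., Pittas, T. and Stewart, A. (2021). Statistical query lower bounds for list-decodable linear regression. {\it NeurIPS}.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\it FOCS}.

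Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv preprint.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. {\it J. ACM} 64(2).

Ghosh, A., Pananjady, A., Guntuboyina, A. and Ramchandran, K. (2022). Max-affine regression: parameter estimation for Gaussian designs. {\it IEEE Trans. Inform. Theory} 68.

Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. {\it Biometrika} 76, 325--330.

Hoderlein, S., Klemel\"a, J. and Mammen, E. (2010). Analyzing the random coefficient model nonparametrically. {\it Econometric Theory} 26, 804--837.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. {\it J. Amer. Statist. Assoc.} 104, 682--693.

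Karmalkar, S., Klivans, A. R. and Kothari, P. K. (2019). List-decodable linear regression. arXiv:1905.05679.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. {\it J. ACM} 45, 983--1006.

{\it Learning mixtures of linear regressions in polynomial time.} Preprint, arXiv:2612.50967.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. {\it J. Amer. Statist. Assoc.} 87, 1025--1039.

Vempala, S. (2010). Learning convex concepts from Gaussian distributions with PCA. {\it FOCS}.

Zhang, Q., Chai, H. and Ma, S. (2020). Robust identification of gene-environment interactions under high-dimensional accelerated failure time models. arXiv:2003.02580.
\par\endgroup

\section*{Appendix}

We write $\lesssim$ for inequality up to a constant depending only on $(M,q,\pi)$. The number $N$ is taken larger than such a constant. Note that $N\le n$ and $m\asymp t^2\asymp\log L$.

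\bigskip\noindent\textbf{Proof for Theorem 1}

\begin{proof}
Steps 1--3 show that $V$ nearly contains the columns of $\Sigma B^*$. Steps 4--6 recover $B^*$.

\medskip\underline{\textbf{Step 1.}} {\it The loss of positivity for one subject.} For a Lipschitz function $f$, define
\[
\cH f=E\{f(Z)(ZZ^\top-\Sigma)\}=\Sigma\,\nabla_x^2E f(Z+x)\big|_{x=0}\,\Sigma .
\]
The second equality follows by differentiating the normal density. It shows that $\cH f\succeq0$ if $f$ is convex, and that $\cH f$ has rank at most two if $f$ depends only on two linear forms. For a unit vector $u$,
$|u^\top(\cH f)u|=|\mathrm{Cov}\{f,(u^\top Z)^2\}|\le\sqrt2M\sd(f)$. Hence, for functions of two linear forms,
\begin{equation}\label{nuc}
\|\cH f\|_*\le3M\sd(f).
\end{equation}
For a symmetric matrix $S$, let $\ngt(S)=\sup_{0\preceq P\preceq I}\{-\tr(PS)\}$ be the trace of its negative part. This functional is sublinear, is nonincreasing in the order $\preceq$, and is at most $\|S\|_*$.

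Let $U=U(Z)$ be the maximum of at most two affine functions whose gradients have norm at most $\sigma/\sqrt M$. We claim that
\begin{equation}\label{key}
\|\cH\psi_0(U)\|_*\le3M\sigma,\qquad \ngt\{\cH\psi_0(U)\}\le\frac{21M\sigma}{\log L}.
\end{equation}
The first bound follows from \eqref{nuc} and the Gaussian Poincar\'e inequality, since $\psi_0$ is 1-Lipschitz. For the second, we may assume $\sigma>0$. For $v>0$,
\[
f_v:=\min\{U_+,v\}=U_+-(U-v)_+=v-\min\{v,(v-U)_+\}.
\]
As $U_+$ is convex, these two representations and \eqref{nuc} give
\[
\ngt(\cH f_v)\le3M\min\big\{v,\ \|(U-v)_+\|_{L^2},\ \|(v-U)_+\|_{L^2}\big\}.
\]
Let $\mu=EU$. By Gaussian concentration, $\Pr\{\pm(U-\mu)>x\}\le e^{-x^2/(2\sigma^2)}$ for $x\ge0$. If $v\ge\mu$, then
\[
E(U-v)_+^2\le\int_0^\infty2x\,e^{-(x+v-\mu)^2/(2\sigma^2)}dx\le2\sigma^2e^{-(v-\mu)^2/(2\sigma^2)} .
\]
If $v\le\mu$, the same bound holds for $E(v-U)_+^2$. Splitting the integral at $v=\sigma$,
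\[
\int_0^\infty\ngt(\cH f_v)\frac{dv}v\le3M\Big\{\sigma+\sqrt2\int_{\mathbb R}e^{-(v-\mu)^2/(4\sigma^2)}dv\Big\}\le21M\sigma .
\]
Sublinearity of $\ngt$ now gives \eqref{key}. The bound does not depend on $\mu$.

\medskip\underline{\textbf{Step 2.}} {\it The population matrix.} Let $A=E\{\psi(y)(ZZ^\top-\Sigma)\}$. By independence, $A$ is the average of $\cH\psi_0(x-y)$ over $\omega$ and over $x$ uniform on $[-M_0,M_0]$. Given $(\omega,x)$, Step 1 applies to $U=x-y$ with $\sigma\lesssim\|B\|_F+\|D\|_F$. By C2, $\|A\|_*\lesssim1$, and the contribution to $A$ from $\cE^c$ has $\ngt\lesssim1/\log L$.

For $\omega\in\cE$, write
\[
\psi_0(U)=U_+-\frac1{\log L}\int_1^L(U-v)_+\frac{dv}v .
\]
Here $U\le M_0+M+|Z^\top B^*W|+|Z^\top D^*W|$, so $\int_1^\infty\|(U-v)_+\|_{L^2}\,dv\lesssim1$. By \eqref{nuc}, the second term contributes nuclear norm $\lesssim1/\log L$. The average of the first term over $x$ is a convex function $f$ of $Z$. On the open set $\{T<C,\ |T|<M_0\}$ its Hessian equals $bb^\top/(2M_0)$, where $b=B^*W$. The distributional Hessian of a convex function is a positive semidefinite measure. Hence
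\[
\cH f\succeq(2M_0)^{-1}\Pr(T<C,\ |T|<M_0\mid\omega)\,\Sigma bb^\top\Sigma .
\]
On $\cE$, Chebyshev's inequality gives $\Pr(|T|\ge M_0\mid\omega)\le1/\{4M(q+1)\}$. Since $\|W\|^2\le q+1$, C4 yields $E(WW^\top I_{\cE\cap\{T<C,|T|<M_0\}})\succeq I/(2M)$. Combining these facts, there is a matrix $A_-\succeq0$ with
\begin{equation}\label{pop}
A+A_-\succeq(4MM_0)^{-1}(\Sigma B^*)(\Sigma B^*)^\top,\qquad\tr A_-\lesssim1/m .
\end{equation}

\medskip\underline{\textbf{Step 3.}} {\it The subspace.} The variables $Z_iZ_j$, $\psi(y)/L$ and $\psi(y)Z_iZ_j/L$ have bounded subexponential norms. By Bernstein's inequality, each sample mean is within $N^{-1/3}/s$ of its expectation, except with probability $2\exp(-cN^{1/3}\log p)$. So, with probability at least $1-1/N$,
\begin{equation}\label{entry}
\max_{i,j}|\widehat A_{ij}-A_{ij}|\le\frac1{sm^2},\qquad\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\frac1{sm^2}.
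\end{equation}
On $J\times J$, both errors then have operator norm at most $1/m$.

Let $x$ be a column of $\Sigma B^*$. For $j\notin J$, $\widehat A_{jj}$ is at most the average of the diagonal of $\widehat A_{JJ}$. Hence $A_{jj}\le\|A\|_*/(sm)+2/(sm^2)$. Summing the diagonal of \eqref{pop} over any $s$ indices outside $J$ gives $\|x_{J^c}\|_{(s)}^2\lesssim1/m$. Next let $u\in\mathbb R^J$ be a unit vector orthogonal to $V$. By Weyl's inequality,
\[
u^\top Au\le\lambda_{m+1}(\widehat A_{JJ})+1/m\le(\|A\|_*+2)/m ,
\]
so \eqref{pop} gives $(u^\top x)^2\lesssim1/m$. With $P_V$ the orthogonal projection onto $V$, we obtain
\begin{equation}\label{sub}
\|(I-P_V)\Sigma B^*w\|_{(s)}\lesssim1/t\qquad\text{for all }w\in[-1,1]^{q+1}.
\end{equation}

\medskip\underline{\textbf{Step 4.}} {\it The extreme subjects.} By Hoeffding's inequality, with probability at least $1-1/N$ all cube frequencies are within $N^{-1/4}/2$ of their probabilities. Each eligible cube then has probability at least $N^{-1/4}/2$, and the ineligible cubes have total probability $o(1)$ as $N\to\infty$. For independent copies $W^{(0)},\ldots,W^{(q)}$ of $W$,
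\[
E\det(W^{(0)},\ldots,W^{(q)})^2=(q+1)!\det E(WW^\top)\ge M^{-q-1}.
\]
Discarding the ineligible cubes and rounding to centers changes the left side by $o(1)$. Thus $|\det\Xi|\gtrsim1$ and $\|\Xi^{-1}\|_F\lesssim1$.

Condition on the first half. We use only the following two facts about $\cN$:
\begin{equation}\label{net}
\log|\cN|\le nN^{-2/3},\qquad\max_{v\in\cN}|v^\top(\widehat\Sigma-\Sigma)v|\lesssim1/t .
\end{equation}
Fix $v\in\cN$, and put $z=v^\top Z$ and $\sigma_v^2=v^\top\Sigma v$. Then $Z=\Sigma vz/\sigma_v^2+Z^\perp$, where $Z^\perp$ is independent of $(z,\omega)$ and has covariance at most $\Sigma$. The choice of $t$ gives $\Pr(z>t)\ge N^{-1/4}$, so each group has probability at least $N^{-1/2}/2$.

Let $\pi_0=1/2$ if $\pi>1/2$, and $\pi_0=\pi/2$ otherwise. Call a subject {\it good} if $\cE$ holds and both $|W^\top B^{*\top}Z^\perp|$ and $|W^\top D^{*\top}Z^\perp|$ are at most $M_1$. By C3 and Chebyshev's inequality, a large constant $M_1$ makes the probability of being good, given membership of a group, at least $(\pi+\pi_0)/2$. Apply Bernstein's inequality to $I_{\{\text{in group}\}}(I_{\{\text{good}\}}-\pi_0)$. Except with probability $\exp(-cnN^{-1/2})$, the group is nonempty and more than a fraction $\pi_0$ of it is good. At most $1/\pi$ subtypes satisfy C3. By \eqref{net}, the conclusion holds for all of them and all groups with probability at least $1-1/N$.

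For cube $l$, put $\theta=v^\top\Sigma B^*w_l/\sigma_v^2$ and $\theta'=v^\top\Sigma D^*w_l/\sigma_v^2$. In both groups $|z|>t$ and $\|W-w_l\|\le\sqrt q/t$. So, for some $\eta_0\lesssim1/t$, every good subject satisfies
\[
|T-\theta z|\le\eta_0|z|,\qquad C\ge\theta'z-\eta_0|z| .
\]
In particular its score is at most $\theta+\eta_0$. There are two cases.
\begin{itemize}
\item If $\theta'\ge\theta-2\eta_0$, every good subject with $z>t$ has score at least $\theta-3\eta_0$.
\item If $\theta'<\theta-2\eta_0$, every good subject with $z<-t$ has $C-T\ge(\theta-\theta'-2\eta_0)|z|>0$. It is uncensored, and its score is at least $\theta-\eta_0$.
\end{itemize}
In one of the two groups, therefore, more than a fraction $\pi_0$ of the scores lie in $[\theta-3\eta_0,\theta+\eta_0]$. This interval contains one of the quantiles taken in Stage II, with the $u$-quantile of a distribution function $F$ defined as $\inf\{x:F(x)\ge u\}$. When $\pi>1/2$, the median of the other group is at most $\theta+\eta_0$, so the larger median also lies in the interval. Multiply by $v^\top\widehat\Sigma v$ and use \eqref{net} and $|\theta|\lesssim1$. For a large enough $c_1$,
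\begin{equation}\label{cand}
\dist\big(v^\top\Sigma B^*w_l,\ Q_l(v)\big)\le\eta\qquad\text{for all }v\in\cN\text{ and all }l .
\end{equation}

\medskip\underline{\textbf{Step 5.}} {\it The search.} Suppose that step (iii) retained $K+1$ points. Let $e_1,\ldots,e_h$, with $h=K(K+1)/2$, be their normalized pairwise differences. Following Bang (1951), choose their signs so that $e=\sum_ie_i$ has the largest norm. Reversing one sign cannot increase the norm, so $e_i^\top e\ge1$ for all $i$. As $\|e\|\le h$, the unit vector $e/\|e\|$ has inner product at least $2\kappa$ with each $e_i$. Hence some $v\in\cN$ has $v^\top e_i\ge\kappa$ for all $i$. The $K+1$ values $v^\top x$ are then more than $\kappa R/2$ apart. But each is within $\kappa R/4$ of a set of at most $K$ numbers, a contradiction.

Let $x^*=P_V\Sigma B^*w_l$. We show by induction that $x^*$ is always within $R$ of the list. This holds at the start. If it holds before a round, some net point is within $\kappa R/8$ of $x^*$. That point passes step (ii), because of \eqref{cand}, $\eta\le\kappa R/8$, and $v^\top x^*=v^\top\Sigma B^*w_l$ for $v\in V$. By maximality in step (iii), $x^*$ is within $R/2+\kappa R/8\le3R/4$ of the new list. So the final list contains an $x$ with $\|x-x^*\|\le8\eta/\kappa$.

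\medskip\underline{\textbf{Step 6.}} {\it Removing the covariance.} The vector $b=B^*w_l$ is $s$-sparse and has bounded norm. By \eqref{entry}, \eqref{sub} and Step 5, it is feasible in \eqref{lone} for this $x$ if $c_2$ is large enough. Hence $g=\widehat b_l-b$ satisfies $\|g\|_1\le2\sqrt s\|g\|$ and $\|\widehat\Sigma g\|_{(s)}\le2c_2/t$. Separating the $s$ largest entries of $\widehat\Sigma g$ from the rest,
\[
g^\top\widehat\Sigma g\le(\|g\|+\|g\|_1/\sqrt s)\,\|\widehat\Sigma g\|_{(s)}\le6c_2\|g\|/t .
\]
By \eqref{entry}, $g^\top\widehat\Sigma g\ge(1/M-4/m^2)\|g\|^2$. Thus $\|g\|\lesssim1/t$ for each $l$. Since $B^*=(B^*w_0,\ldots,B^*w_q)\Xi^{-1}$ and $\|\Xi^{-1}\|_F\lesssim1$, the error bound follows. The running time was bounded in Section 2.3.
\end{proof}

\noindent\textbf{Proof for Theorem 2}

\begin{proof}
(a) We match characteristic functions at low frequencies, as in Cai and Jin (2010). Let $\Sigma=I$, let $X$ be uniform on $\{-1,1\}^q$, and let $T=\epsilon+Z_1+\gamma X_1Z_1$ with $\epsilon,\gamma,X,Z$ independent. Give $\epsilon$ the density proportional to $(1-\cos x)/x^2$, whose characteristic function vanishes outside $[-1,1]$.

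Fix a real Schwartz function $g$ whose Fourier transform $\widehat g(u)=\int e^{iux}g(x)dx$ equals one on $[-1,1]$. Put $t=2\sqrt{\log n}$, $\Delta=c'/t$ and $h(x)=tg(tx)-tg(t(x-\Delta))$. Then $\int h=0$, so $h_+$ and $h_-$ have a common mass $\rho\le c'\|g'\|_{L^1}$. Consider two laws for $\gamma$:
\[
\mu_0=\frac{\delta_0+h_-\,dx}{1+\rho},\qquad\mu_1=\frac{\delta_\Delta+h_+\,dx}{1+\rho},
\]
where $\delta_x$ is a point mass. Both have bounded first moments. For small $c'$ and large $M$, both satisfy C1--C4, with leading interactions $0$ and $\Delta$.

The Fourier transform of $\mu_0-\mu_1$ is $(1-e^{iu\Delta})\{1-\widehat g(u/t)\}/(1+\rho)$, which vanishes for $|u|\le t$. So the two conditional laws of $T$ given $(X,Z)$ coincide whenever $|Z_1|\le t$. The total variation distance between the two samples is at most $n\Pr(|Z_1|>t)\le2/n$. Under one of the two laws, therefore, the error is at least $\Delta/2$ with probability at least $1/2-1/n$.

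(b) Replace $N$ by $N'$. Let $\cN$ be the union, over all sets of $\min\{2s,p\}$ coordinates, of $1/2$-nets of their unit spheres, so that $\log|\cN|\lesssim s\log p$. By Bernstein's inequality and a net argument, with probability at least $1-1/N'$ every principal submatrix of $\widehat\Sigma-\Sigma$ of order at most $3s$ has operator norm at most $1/t$. Then \eqref{net} holds. Step 4 used only C1, C3 and \eqref{net}, so \eqref{cand} holds too.

Choose an $s$-sparse $\widehat b_l$ with $\dist(v^\top\widehat\Sigma\widehat b_l,Q_l(v))\le c_2/t$ for all $v\in\cN$. For large $c_2$, the vector $B^*w_l$ qualifies. Each $Q_l(v)$ is a single number, so $g=\widehat b_l-B^*w_l$ has $|v^\top\widehat\Sigma g|\le2c_2/t$ on $\cN$. Using the net on a coordinate set that contains the support of $g$, we get $\|g\|^2/(2M)\le g^\top\widehat\Sigma g\le4c_2\|g\|/t$. Conclude as in Step 6.
\end{proof}

\noindent\textbf{Proof for Theorem 3}

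\begin{proof}
Step 1 is the standard correlation argument (Feldman et al., 2017; Diakonikolas, Kane and Stewart, 2017; Damian et al., 2024). Step 2 constructs the subtypes, and Step 3 combines the two.

\medskip\underline{\textbf{Step 1.}} Let $H_r$ be the orthonormal Hermite polynomials. Fix a joint law of an outcome $O$ and $z\sim N(0,1)$ whose density with respect to the product of its marginals is square integrable. Put $g_r(O)=E\{H_r(z)\mid O\}$, $\lambda_r^2=Eg_r^2\le1$ and $\chi=\sum_{r\ge1}\lambda_r^2$. Under $P_u$, let $Z\sim N(0,I)$ and generate $O$ from $z=u^\top Z$. Under $P_0$, let $O$ and $Z$ be independent with the same marginals. Then $F_u=dP_u/dP_0-1=\sum_{r\ge1}g_r(O)H_r(u^\top Z)$, and
\begin{equation}\label{corr}
E_0(F_uF_{u'})=\sum_{r\ge1}\lambda_r^2(u^\top u')^r .
\end{equation}
Let $\mathcal U$ be a finite set of unit vectors such that \eqref{corr} is at most $\tau^2/2$ in absolute value for $u\ne u'$. Suppose that a query $\phi$ has $|E_0(\phi F_u)|>\tau$ for $h$ members of $\mathcal U$. The sum of the squares of these numbers is at most the top eigenvalue of the Gram matrix of the corresponding $F_u$. Thus $h\tau^2\le\chi+h\tau^2/2$, and $h\le2\chi/\tau^2$.

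Answer each query by $E_0\phi$ whenever this is valid, and fix the procedure's random choices. If it makes at most $n_q$ queries, then
\begin{equation}\label{sq}
\text{its output is the same for all but }2n_q\chi/\tau^2\text{ members of }\mathcal U .
\end{equation}

\medskip\underline{\textbf{Step 2.}} Consider $T=\epsilon+cz$ with $(c,\epsilon)$ independent of $z$. Call a finite signed measure on pairs $(c,\epsilon)$ {\it silent} if the signed measure $E\{H_r(z);T\in dy\}$ that it induces vanishes for $1\le r\le k$. For $|c|\le w/2$, let $\Gamma(c,w)$ be the law with slope $c$ and $\epsilon\sim N(0,w^2-c^2)$. Under this law $T\sim N(0,w^2)$ and $E\{H_r(z)\mid T\}=(c/w)^rH_r(T/w)$. Hence
\begin{equation}\label{silent}
\sum_ia_i\Gamma(c_i,w)\ \text{ is silent whenever }\ \sum_ia_ic_i^r=0\ \text{ for }1\le r\le k .
\end{equation}
Let $\xi\in(0,1/2]$. For part (a), take $\Delta=\xi$ and the silent law $(1-\xi)\Gamma(\xi,2)+\xi\Gamma(\xi-1,2)$.

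For $k\ge2$, the condition in \eqref{silent} forces negative weights. We absorb them into components with wider errors, cancel those by components with steeper slopes, and repeat. Let $x_1,\ldots,x_k$ be the zeros of the Chebyshev polynomial $\mathsf T_k$, with $k$ even. They are symmetric about zero, and $1/k\le|x_i|\le1$. Their Lagrange polynomials are $\ell_i(x)=k^{-1}\{1+2\sum_{r=1}^{k-1}\mathsf T_r(x_i)\mathsf T_r(x)\}$. So $|\ell_i|\le2$ on $[-1,1]$, and $|\ell_i'|\le2k^2$ there by Markov's inequality for polynomials. Put $f_i(x)=x\ell_i(x)/x_i$. For $|x|\le1$ and $1\le r\le k$,
\begin{equation}\label{interp}
\sum_if_i(x)x_i^r=x^r,\qquad|f_i(x)|\le2k|x|,\qquad|f_i(x)+f_i(-x)|\le4k^3x^2 .
\end{equation}
For $\nu\in[0,1)$ and $j\ge0$, define
\[
\Lambda=(8k^4)^{1/(1-\nu)},\quad\Delta=\frac{\xi}{16k^2\Lambda},\quad w_j=2\Lambda^j,\quad m_j=4k\Lambda\Delta\Big(\frac{4k^4}{\Lambda}\Big)^j .
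\]
Let $a_{i0}=f_i(\Delta)$, and $a_{ij}=m_{j-1}\sum_lf_i(x_l/\Lambda)$ for $j\ge1$. By \eqref{interp} and the symmetry of the zeros, $|a_{i0}|\le2k\Delta$ and $|a_{ij}|\le2k^4m_{j-1}/\Lambda^2$. In both cases $|a_{ij}|\le m_j/(2\Lambda)$. Set
\begin{equation}\label{cascade}
\mu=\Gamma(\Delta,w_0)+\sum_{j\ge0}\sum_{i=1}^k\Big[m_j\Gamma(\Lambda^jx_i,w_{j+1})-a_{ij}\Gamma(\Lambda^jx_i,w_j)\Big].
\end{equation}
The series converges absolutely. We check three properties.

First, $\mu$ is silent. Collect the terms with the same $w_j$. Each collection is silent by \eqref{silent} and the identity in \eqref{interp}.

Second, each bracket is a positive measure. With $c=\Lambda^jx_i$, write its errors as $\epsilon=a+cz'$, where $z'\sim N(0,1)$ is independent of $a$. In the two terms, $a$ is centered normal with variances $w_{j+1}^2-2c^2$ and $w_j^2-2c^2\ge w_j^2/2$. The second density is at most $\sqrt2\Lambda$ times the first, and $m_j\ge2\Lambda|a_{ij}|$. So the bracket gives a positive measure for $a$.

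Third, each bracket has mass at most $2m_j$, and
\[
\sum_{j\ge0}2km_j\Lambda^{\nu j}=8k^2\Lambda\Delta\sum_{j\ge0}2^{-j}=\xi .
\]
Thus, after normalization, $\mu$ is a silent probability law. It gives weight at least $1-\xi$ to $\Gamma(\Delta,2)$, and $E|c|^\nu\le2$.

In both parts, $T=a+c(z+z')$ with $(a,c)$ independent of $(z,z')$. Conditioning also on $(a,c)$ and using Jensen's inequality gives a square integrable density with $\lambda_r^2\le2^{-r}$. So $\chi\le1$.

\medskip\underline{\textbf{Step 3.}} Take $\xi=(1-\pi)/2$. Let $X$ be uniform on $\{-1,1\}^q$ and independent of $(c,\epsilon)$, and let $B=c\,u\,(\tfrac12,\tfrac12,0,\ldots,0)$. Then $T=\epsilon+cI_{\{X_1=1\}}u^\top Z$. For an $s$-sparse unit vector $u$ and large $M$, this law belongs to the stated class. With $O=(T,X)$, we still have $\lambda_1=\cdots=\lambda_k=0$ and $\chi\le1$.

A random $s$-subset of $\{1,\ldots,p\}$ meets a given one in $d$ or more points with probability at most $(s^2/p)^d\le p^{-d/2}$. Greedy selection therefore gives at least $p^{d/2}$ subsets with pairwise overlaps below $d$. Let $\mathcal U$ consist of their normalized indicator vectors. For $u\ne u'$, \eqref{corr} is at most $(d/s)^{k+1}\le\tau^2/2$. Also $\|u-u'\|\ge1$, so any one matrix is within $\Delta/4$ of $B^*$ for at most one $u$. By \eqref{sq}, the probability of an error below $\Delta/4$, averaged over $\mathcal U$, is at most $(2p^{d/4}+1)p^{-d/2}\le3p^{-d/4}$.
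\end{proof}

\noindent\textbf{Proof for Theorem 4}

\begin{proof}
\underline{\textbf{Step 1.}} {\it Discretization.} Take \eqref{cascade} with $\nu=0$ and $\xi=1/2$, so that $\Lambda=8k^4$ and $\Delta=1/(256k^6)$. For a signed measure on pairs $(c,\epsilon)$, let $S_r$ be the total variation norm of $E\{H_r(z);T\in dy\}$. This is a seminorm, it is at most the total variation norm of the measure, and $S_r(\mu)=0$ for $1\le r\le k$.

Delete the levels $j>6k$. In level $j$, delete the errors with $|\epsilon|>kw_{j+1}$. In the leading term, delete those with $|\epsilon|>2k$. The deleted mass is $O(2^{-6k}+e^{-k^2/2})$. For each remaining slope $c$, cut the remaining range of $\epsilon$ into intervals of length at most $|c|$. On each interval, replace the error measure by its Gauss quadrature with $3k$ nodes. This is a positive measure on that interval with the same moments of orders below $6k$. The nodes are the intercepts $a$. The leading slope uses $O(k^7)$ intervals, and each of the $O(k^2)$ other slopes uses $O(k^6)$. So there are $O(k^9)$ atoms.

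Let $\varphi_c$ be the $N(0,c^2)$ density. For a point mass at $(c,\epsilon)$, the measure $E\{H_r(z);T\in dy\}$ has density $(-c)^r\varphi_c^{(r)}(y-\epsilon)/\sqrt{r!}$. Expand it in $\epsilon$ about the midpoint of the interval, up to order $h-1$ with $h=6k$. The polynomial part is unchanged by the quadrature. Since $\|\varphi_c^{(i)}\|_{L^1}\le\sqrt{i!}/|c|^i$, the remainder has $L^1$ norm at most
\[
\frac{2^{-h}\sqrt{(r+h)!}}{h!\sqrt{r!}}\le\frac{2^{(r-h)/2}}{\sqrt{h!}}\le\frac1{\sqrt{h!}}\qquad(r\le k).
\]
After normalization, the discrete law therefore has $S_r\le2^{-5k}$ for $1\le r\le k$ and large $k$. It gives weight at least $1/2$ to the slope $\Delta$. Divide $T$ by $\Delta$ and add the noise $2^{-k}e$. Neither operation increases $S_r$.

\medskip\underline{\textbf{Step 2.}} {\it The lower bound.} With $O=T$, we have $E|g_r|=S_r$. By Jensen's inequality and Gaussian hypercontractivity, $Eg_r^4\le EH_r^4\le9^r$. H\"older's inequality gives
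\[
\lambda_r^2\le S_r^{2/3}9^{r/3}\le4^{-k}\qquad(1\le r\le k).
\]
Conditioning on the component, as before, gives $\chi\le4^k\max c^2=\exp\{O(k\log k)\}$.

There is a set $\mathcal U$ of at least $e^{c'p}$ unit vectors with $|u^\top u'|\le1/2$ for $u\ne u'$, where $c'>0$ is an absolute constant. For these, \eqref{corr} is at most $4^{-k}+2^{-k}\le\tau^2/2$ in absolute value, with $\tau=2^{-k/3}$. By \eqref{sq}, the output list is the same for all but $\exp\{O(k\log k)\}$ members of $\mathcal U$. Distinct members are at least one apart, so that list succeeds for at most $2^k$ of them. Since $|\mathcal U|\ge e^{c'k^2}$, the success probability averaged over $\mathcal U$ tends to zero as $k\to\infty$.
\end{proof}

\end{document}
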